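# Conjunction Energy: Regret Lower Bounds for Reciprocal-Distance Topology Learning on a Satellite Shell

Claude

*Autonomous unpublished manuscript*

## Abstract

Online selection of inter-satellite links has logarithmic static regret when the utility of a link is the reciprocal of its length, as Norberto, Ferreira and Soares showed for ASTRA. We ask how small the coefficient of $\log T$ can be made, by any algorithm and any choice of orbits. We consider $n$ satellites on collision-free circular orbits of unit radius, and the off-diagonal part of the ASTRA loss with unnormalized reciprocal-distance utilities. An adversary selects the sampling times and the available links.

For large $T$, the optimal coefficient equals, up to logarithmic factors, the **conjunction energy**: the sum over all pairs of the inverse squared distance of closest approach. We prove that this energy is at least $n^{7/3}/17$ for every such constellation with $n\ge4$. Hence every algorithm has worst-case regret $\Omega(n^{7/3}\log T/\log^2 n)$ for $T\ge n^7$, whereas motionless nodes allow $O(n^2\log n\log T)$. For constellations in which formation flying is at most a constant factor more frequent than among random orbits, the optimal exponent is exactly $5/2$, and we construct a constellation that attains it. Without that restriction, the optimal exponent lies between $7/3$ and $5/2$.

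## 1 Introduction

Satellites in Low Earth Orbit exchange data through inter-satellite links (ISLs). Each satellite carries only a few terminals, so an operator must keep deciding which links to establish as distances change and links fail. Short links are usually preferred, and the reciprocal of the distance is a natural measure of their utility.

Norberto, Ferreira and Soares [1, 2] treat this task as online convex optimization over graph Laplacians of bounded degree. In their analysis of ASTRA [2], they prove that entry-wise nonzero utilities give a strongly convex loss, with reciprocal distances as the main example. Online Gradient Descent (OGD) then has static regret at most $\frac{L^2}{2\mu}(1+\log T)$, where $L$ bounds the gradients and $\mu$ is the smallest squared utility.

The coefficient $L^2/\mu$ hides the size and geometry of the constellation. For $n$ satellites evenly spaced on one orbit, it is already of order at least $n^5$. A better algorithm could reduce it, and so could better orbits. However, any two great circles meet, so satellites at a common altitude cannot be kept apart as freely as points at rest. We quantify how much regret this forces.

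**Contributions.** We keep the feasible set and the reciprocal-distance utility of [2], omit the diagonal terms of the loss, and let an adversary choose the sampling times and the available links. For a single shell of circular orbits, we:

- **Characterize the minimax regret.** For every shell and all large $T$, it is $\mathcal E\log T$ up to a squared logarithm of the minimum separation, where $\mathcal E$ is the conjunction energy (Theorem 3.1).
- **Prove a lower bound for all orbits.** Every shell of $n\ge 4$ satellites has $\mathcal E\ge n^{7/3}/17$ (Theorem 3.3). No symmetry, uniform spacing or full deployment is assumed.
- **Find the exact exponent for spread shells.** If pairs flying in formation are at most a constant factor more frequent than among random orbits, then $\mathcal E=\Omega(n^{5/2})$ (Theorem 3.4). An arithmetic construction matches this up to logarithmic factors (Theorem 3.5).

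## 2 Related Work and Background

Constellation design usually controls the smallest distance of closest approach. Arnas and Linares [3] use a closed formula for this distance to estimate the capacity of uniform shells. Steinerberger [4] studies the overlap of neighborhoods of great circles, where the timing of satellites plays no role. To our knowledge, the conjunction energy has not been studied. The minimal inverse-square energy of $n$ fixed points on the sphere has order $n^2\log n$ [5]. Applied at one instant, this gives $\mathcal E=\Omega(n^2\log n)$, while one evenly filled orbit has $\mathcal E=\Theta(n^3)$. We improve both exponents.

**Online Convex Optimization.** The logarithmic bound for OGD is due to Hazan, Agarwal and Kale [6]. It is optimal over all strongly convex losses [7], but that does not determine the regret for losses generated by a given constellation. Our upper bound combines curvature-dependent [8] and per-coordinate [9] step sizes. Our reduction from estimation uses the van Trees inequality [10], following its use for online regression by Gaillard et al. [11].

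**Positive definite kernels.** Bounding an energy from below by a positive definite kernel is a classical method [5, 12]. We use a determinantal kernel that goes back to Hua [13]. The new observation is that the squared distance of closest approach is exactly such a determinant. Theorem 3.4 also uses a comparison between two scales, in the spirit of the high–low method for incidence lower bounds [14].

**Digit constructions.** Our construction uses the fact that an elliptic quadric in characteristic two has no two symplectically orthogonal points [15]. We apply it one digit at a time, as Ruzsa did for sets without square differences [16]. Logunov and Zakharov [17] use a related rescaling for point–line configurations.

## 3 Conjunction Energy and the Limits of Logarithmic Regret

We first define the game and relate its value to the conjunction energy. We then bound this energy from below and from above. Throughout, $n\ge4$, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

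### 3.1 Topology learning on a shell

A *shell* $\mathcal S$ consists of $n$ trajectories
$$r_i(\tau)=B_i(\cos\tau,\sin\tau)^T,$$
where each $B_i\in\mathbb R^{3\times2}$ has orthonormal columns and no two satellites ever collide. For a pair $e=\{i,j\}$, let
$$d_e(\tau)=\|r_i(\tau)-r_j(\tau)\|,\qquad \delta_e=\min_\tau d_e(\tau),\qquad D_e=\max_\tau d_e(\tau).$$
The *minimum separation* and the *conjunction energy* are
$$\delta=\min_e\delta_e,\qquad \mathcal E=\sum_e\delta_e^{-2}.$$

Writing $x_{\{i,j\}}=-X_{ij}$ identifies the feasible Laplacians of [2] with
$$\mathcal C=\Big\{x\in[0,1]^{\binom n2}:\ \sum_{e\ni i}x_e\le b_i\ \text{ for all } i\Big\},$$
where the maximum degrees $b_i$ are arbitrary positive integers.

At round $t$, the learner plays $x_t\in\mathcal C$. It then observes a sampling time $\tau_t$ and an availability vector $a_t\in\{0,1\}^{\binom n2}$, and it pays
$$f_t(x_t),\qquad\text{where } f_t(x)=\sum_e w_e(\tau_t)\,(x_e-a_{t,e})^2,\quad w_e(\tau)=d_e(\tau)^{-2}.\tag{1}$$
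This is the off-diagonal part of the ASTRA loss $\frac12\|(X-P_t)\odot U_t\|_F^2-\mathrm{Tr}(\Lambda_t\odot X)$, with $U_{t,ij}=1/d_{ij}(\tau_t)$ and $P_{t,ij}=-a_{t,ij}$. As in the guarantee of [2], the sequence of losses is arbitrary. By periodicity, the times $\tau_t$ can always be taken increasing.

The minimax static regret is
$$R_T(\mathcal S)=\inf_{\text{learners}}\ \sup_{(\tau_t,a_t)_{t\le T}}\ \mathbb E\Big[\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal C}\sum_{t=1}^Tf_t(x)\Big].$$
Learners may be randomized, may know $\mathcal S$ and $T$, and have unlimited computation.

### 3.2 The minimax regret of a shell

**Theorem 3.1.** *For every shell and every $T\ge1$, the game (1) satisfies*
$$c\,\frac{\mathcal E}{\log^2(4/\delta)}\log\Big(1+\frac{\delta T}{n^5}\Big)\ \le\ R_T(\mathcal S)\ \le\ 2\,\mathcal E\log(1+T).$$
*Moreover, $R_T(\mathcal S)\ge c\,\delta^{-2}\log(1+T/n^5)$.*

The proof is in Appendix B. All $\binom n2$ pairs enter the bound, even when each satellite can hold only one link. The reason is that a saturated degree constraint can leave many candidate links in competition, and the learner must estimate how to divide the terminals among them.

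**Remark 3.2.** The adversary in the proof makes a link $e$ available only when $d_e(\tau)\le2\delta_e$. If links longer than a fixed range $r_{\max}$ must be unavailable, the first lower bound therefore holds with $\mathcal E-2n^2/r_{\max}^2$ in place of $\mathcal E$. Also, diagonal utilities and entries of $\Lambda_t$ of size at most $\zeta\le1$ change each loss by $O(\zeta n^3)$. For fixed $\mathcal S$ and $T$, the lower bounds thus extend to entry-wise nonzero utilities with a sufficiently small diagonal.

### 3.3 A lower bound for every shell

**Theorem 3.3.** *Every shell of $n\ge4$ satellites has $\mathcal E\ge n^{7/3}/17$.*

The proof, in Appendix C, rests on the identity
$$\delta_{ij}^2=\det(I-B_i^TB_j).$$
For $0\le s<1$, the kernel $1/\det(I-sB_i^TB_j)$ is positive definite. Its average over any constellation is therefore at least its average over random orbits, which diverges as $s\to1$.

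### 3.4 The exact exponent for spread shells

Two satellites fly in formation when their *largest* distance $D_{ij}$ is small. For independent uniformly random orbits, the probability that $D_{ij}\le r$ has order $r^3$ for $r\le 2$. For $A\ge1$, we call a shell *$A$-spread* if
$$\#\{(i,j):\ i\ne j,\ D_{ij}\le r\}\le An^2r^3\qquad\text{for all }r>0.$$
This condition concerns only the largest distances, so it permits arbitrarily close crossings.

**Theorem 3.4.** *Every $A$-spread shell has $\mathcal E\ge c\,A^{-3/2}n^{5/2}$.*

**Theorem 3.5.** *There is an absolute constant $A_0$ such that, for every $n\ge4$, some $A_0$-spread shell of $n$ satellites has $\mathcal E\le C\,n^{5/2}\log^{9/2}n$.*

The proofs are in Appendices D and E. The construction starts from orbits described by integer quaternions. Two such satellites either collide exactly or miss each other by at least about $n^{-1/2}$. We remove the collisions by small shifts along the orbits, chosen so that few colliding pairs receive similar shifts.

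## 4 Consequences for Topology Reconfiguration

**Corollary 4.1.** *In the game (1), for $n\ge4$ and $T\ge n^7$:*

1. *Every shell has $R_T\ge c\,n^{7/3}\log T/\log^2n$.*
2. *Every $A$-spread shell has $R_T\ge c\,A^{-3/2}n^{5/2}\log T/\log^2n$.*
3. *Some $A_0$-spread shell has $R_T\le C\,n^{5/2}\log^{9/2}n\,\log T$.*

*Proof.* If $\delta\le n^{-5/4}$, the last bound of Theorem 3.1 gives $R_T\ge c\,n^{5/2}\log T$, which implies items 1 and 2. Otherwise, $\log(4/\delta)\le C\log n$ and $\delta T/n^5\ge T^{3/28}$, so these items follow from Theorems 3.1, 3.3 and 3.4. Item 3 follows from Theorems 3.1 and 3.5. ∎

**The cost of motion.** The proof of the upper bound in Theorem 3.1 uses only $w_e\le\delta_e^{-2}$. For well-placed motionless nodes on the unit sphere, it gives regret $O(n^2\log n\log T)$ by [5]. Orbital motion thus costs a factor of at least $n^{1/3}$, up to logarithms, however the orbits are chosen.

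**Comparison with the ASTRA guarantee.** Take $X=0$ with all links available. Then $L^2\ge2\sum_ew_e(\tau)^2$ for every $\tau$. Averaging over $\tau$ and using Lemma A.2 gives $L^2/(2\mu)\ge\mathcal E/6$. The upper bound of Theorem 3.1 is therefore never worse than that of [2] by more than a constant factor, and it can be much better. One evenly filled orbit has $\mathcal E=n(n^2-1)/24$, while $L^2/\mu=\Omega(n^5)$.

| Nodes on the unit sphere | Coefficient of $\log T$, up to powers of $\log n$ |
|---|---|
| Motionless, well placed | at most $n^2$ |
| Any shell | at least $n^{7/3}$ |
| Best $A_0$-spread shell | $n^{5/2}$ |
| One evenly filled orbit | $n^3$ |

**Limitations.** We do not determine the optimal exponent over all shells. Shells with many satellites in each orbital plane need not be spread with bounded $A$, in which case item 1 of Corollary 4.1 still applies but item 2 weakens. The lower bounds concern static regret over long horizons, and they use the fact that the learner commits before seeing the sampling time. They do not cover a known sampling schedule, several altitudes, or the row-normalized utilities in the experiments of [2].

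## Conclusions

For reciprocal-distance losses on a circular shell, with adversarial sampling times and link availability, the conjunction energy determines the coefficient of logarithmic regret up to logarithmic factors. No algorithm and no choice of orbits can bring its exponent below $7/3$, and the best exponent for spread shells is $5/2$. By Theorem 3.4, any shell with a smaller exponent than $5/2$ must have polynomially more formation flying, at some scale, than random orbits do. Whether such shells exist remains open.

## Appendix A. Geometry of two orbits

Complete $B_i$ to a rotation $O_i\in SO(3)$, and represent $O_i$ by a unit quaternion $q_i$, so that $O_iv=q_iv\bar q_i$. Conversely, every unit quaternion defines a trajectory. For an ordered pair $(i,j)$, write
$$\bar q_iq_j=\alpha+\beta_1\mathbf i+\beta_2\mathbf j+\omega\mathbf k,\qquad \beta^2=\beta_1^2+\beta_2^2 .$$
Then $\alpha^2+\beta^2+\omega^2=1$, $\alpha=\langle q_i,q_j\rangle$ and $\omega=\langle q_i\mathbf k,q_j\rangle$. We add the subscript $ij$ when needed.

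**Lemma A.1.**

(a) *We have $\delta_{ij}=2|\omega|$ and $D_{ij}=2\sqrt{1-\alpha^2}$. For some $\tau_0$,*
$$d_{ij}(\tau)^2=\delta_{ij}^2\cos^2(\tau-\tau_0)+D_{ij}^2\sin^2(\tau-\tau_0).$$

(b) *For every real $s$,*
$$\det(I-sB_i^TB_j)=(1-s)^2\alpha^2+(1-s^2)\beta^2+(1+s)^2\omega^2.$$

(c) *Replacing $q_i$ by $q_ie^{u_i\mathbf k}$ advances satellite $i$ by the angle $2u_i$ along its orbit. Doing so for both satellites replaces $\omega$ by $\omega\cos(u_j-u_i)+\alpha\sin(u_j-u_i)$.*

*Proof.* The rotation $O=O_i^TO_j$ is represented by $\bar q_iq_j$. It displaces a vector $v$ by the distance $2\|(\beta_1,\beta_2,\omega)\times v\|$. Taking $v=(\cos\tau,\sin\tau,0)$ gives
$$d_{ij}(\tau)^2=4\omega^2+4(\beta_1\sin\tau-\beta_2\cos\tau)^2,$$
which proves (a).

The matrix $B_i^TB_j$ is the upper-left $2\times2$ block of $O$. Its trace is $2(\alpha^2-\omega^2)$. Its determinant is a cofactor of a rotation, so it equals $O_{33}=\alpha^2-\beta^2+\omega^2$. Substituting into $1-s\,\mathrm{tr}+s^2\det$ proves (b).

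Finally, $e^{u\mathbf k}$ represents the rotation by $2u$ about the third axis. The component of $e^{-u_i\mathbf k}\bar q_iq_je^{u_j\mathbf k}$ in the span of $1$ and $\mathbf k$ is $(\alpha+\omega\mathbf k)e^{(u_j-u_i)\mathbf k}$. This proves (c). ∎

Define the *conjunction window* of a pair $e$ as $J_e=\{\tau:d_e(\tau)\le2\delta_e\}$.

**Lemma A.2.** *For $\tau$ uniform over one period,*
$$\mathbb E\,w_e=\frac1{\delta_eD_e},\qquad \mathbb E[w_e1_{J_e}]\ge\frac23\,\mathbb E\,w_e,\qquad \Pr(J_e)\le4\delta_e^2\,\mathbb E\,w_e .$$

*Proof.* By Lemma A.1(a), we may take $\varphi=\tau-\tau_0$ uniform on $(-\pi/2,\pi/2)$. The substitution $\tan\psi=(D_e/\delta_e)\tan\varphi$ gives $w_e\,d\varphi=d\psi/(\delta_eD_e)$, and hence the first identity. It also gives $w_e\ge\delta_e^{-2}\cos^2\psi$, so $J_e$ contains the range $|\psi|\le\pi/3$. This proves the second claim. The third is Markov's inequality. ∎

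## Appendix B. Proof of Theorem 3.1

### B.1 Upper bound

Write $w_{t,e}=w_e(\tau_t)$, $H_t=\sum_{t'\le t}w_{t'}$, $g_t=\nabla f_t(x_t)$ and $\|v\|_H^2=\sum_eH_ev_e^2$. Start from any $x_1\in\mathcal C$. Let $x_{t+1}$ be the projection onto $\mathcal C$, in the norm $\|\cdot\|_{H_t}$, of the vector with entries $x_{t,e}-g_{t,e}/(2H_{t,e})$.

Fix $x\in\mathcal C$. Projections are nonexpansive and $|g_{t,e}|\le2w_{t,e}$, so
$$\|x_{t+1}-x\|_{H_t}^2\le\|x_t-x\|_{H_t}^2-\langle g_t,x_t-x\rangle+\sum_e\frac{w_{t,e}^2}{H_{t,e}}.$$
Since $f_t(x_t)-f_t(x)=\langle g_t,x_t-x\rangle-\|x_t-x\|_{w_t}^2$, we obtain
$$f_t(x_t)-f_t(x)\le\|x_t-x\|_{H_{t-1}}^2-\|x_{t+1}-x\|_{H_t}^2+\sum_e\frac{w_{t,e}^2}{H_{t,e}}.$$
The first two terms telescope, and $H_0=0$. Put $s_e=\delta_e^{-2}$. From $w_{t,e}\le\min(s_e,H_{t,e})$, we get
$$\sum_{t=1}^T\frac{w_{t,e}^2}{H_{t,e}}\le2s_e\sum_{t=1}^T\frac{w_{t,e}}{s_e+H_{t,e}}\le2s_e\log\frac{s_e+H_{T,e}}{s_e}\le2s_e\log(1+T).$$
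Summing over $e$ proves the upper bound. ∎

### B.2 Lower bounds

We use the van Trees inequality [10] in the following form. Let $\xi$ have density $h^{-1}\cos^2(\pi\xi/2h)$ on $[-h,h]$. Suppose that the data have a likelihood that is continuously differentiable in $\xi$, with a score of mean zero and Fisher information at most $\mathcal I$. Then every estimator of $\xi$ has mean squared error at least $1/(\mathcal I+\pi^2/h^2)$.

**Lemma B.1.** *Let $\nu$ be a distribution of sampling times, let $F$ be a nonempty set of pairs, and let $W,\rho>0$. Put $\bar w_e=\mathbb E_\nu w_e$ and $\gamma_e=\mathbb E_\nu[w_e1_{J_e}]/\bar w_e$. Suppose that every $e\in F$ satisfies*
$$W\le\bar w_e\le2W,\qquad \gamma_e\ge2/3,\qquad \nu(J_e)\le\rho .$$
*Then $R_T(\mathcal S)\ge c\,|F|\,(W/\rho)\log(1+\rho T/n^5)$.*

*Proof.* **A base topology.** Set $x_e=1/(4n)$ on $F$ and $x_e=0$ elsewhere. Raise the coordinates in $F$ one at a time, as far as the conditions $x\in\mathcal C$ and $x_e\le1/4$ allow. Call the result $x^0$, and call a satellite *tight* if its degree constraint holds with equality at $x^0$.

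All coordinates remain multiples of $1/(4n)$, so each satellite that is not tight has slack at least $1/(4n)$. Let $k_e\in\{0,1,2\}$ be the number of tight endpoints of $e$. Every $e\in F$ has $x^0_e=1/4$ or $k_e\ge1$.

Each tight satellite meets at least four pairs of $F$, so at most $|F|/2$ satellites are tight. Consider the vectors supported on $F$ whose entries sum to zero at every tight satellite. They form a space of dimension $\kappa\ge|F|/2$. Let $v_1,\dots,v_\kappa$ be an orthonormal basis of this space.

Put $h=1/(32n^{5/2})$. Draw $\xi_1,\dots,\xi_\kappa$ independently from the density above, and set
$$x^\xi=x^0+\sum_j\xi_jv_j .$$
Since $\kappa\le n^2$, we have $\|x^\xi-x^0\|_2\le1/(32n^{3/2})$. Each coordinate and each degree therefore changes by at most $1/(32n)$, and tight degrees do not change. Hence $x^\xi\in\mathcal C$.

**The adversary.** For $e\in F$, define
$$\theta_e=x^\xi_e+\frac{k_eW}{8\bar w_e},\qquad p_e=\frac{\theta_e}{\gamma_e}.$$
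At $\xi=0$, we have $\theta_e\in[1/16,1/2]$. Thus, for every $\xi$, we have $\theta_e\in[1/32,17/32]$ and $p_e\in[1/32,51/64]$.

Given $\xi$, the rounds are independent. In each round, draw $\tau\sim\nu$. Every $e\in F$ with $\tau\in J_e$ is then available with probability $p_e$, independently of the others. All remaining pairs are unavailable.

Let $\bar f$ be the expected loss given $\xi$. For $e\in F$, we have $\mathbb E[w_ea_e]=\bar w_e\theta_e$. The partial derivatives of $\bar f$ at $x^\xi$ therefore equal $-k_eW/4$ on $F$ and zero elsewhere. For every $x\in\mathcal C$,
$$\langle\nabla\bar f(x^\xi),x-x^\xi\rangle=\frac W4\sum_{i\text{ tight}}\Big(b_i-\sum_{e\in F,\,e\ni i}x_e\Big)\ge0 .$$
Expanding the quadratic $\bar f$ and applying Bessel's inequality gives
$$\bar f(x)-\bar f(x^\xi)\ge W\sum_{e\in F}(x_e-x_e^\xi)^2\ge W\sum_{j=1}^\kappa\big(\langle x-x^0,v_j\rangle-\xi_j\big)^2.\tag{2}$$

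**Estimation error.** The law of $\tau$ does not depend on $\xi$. The Fisher information of one round about $\xi_j$ is
$$\sum_{e\in F}\frac{\nu(J_e)\,v_{j,e}^2}{\gamma_e^2\,p_e(1-p_e)}\le80\rho .$$
Condition on the other coordinates of $\xi$ and on the learner's random bits. Then $\langle x_t-x^0,v_j\rangle$ is an estimator of $\xi_j$ based on $t-1$ rounds. By the van Trees inequality and (2), the expected regret against $x^\xi$ is at least
$$\sum_{t=1}^T\frac{\kappa W}{80\rho(t-1)+\pi^2/h^2}\ge\frac{|F|W}{160\rho}\log\Big(1+\frac{80\rho Th^2}{\pi^2}\Big).$$
The supremum over sequences is at least this average. The lemma follows because $\log(1+cy)\ge c\log(1+y)$ for $0<c\le1$ and $y\ge0$. ∎

*Proof of the lower bounds in Theorem 3.1.* First let $\nu$ be uniform. All pairs satisfy $\delta_e\in[\delta,2]$ and $\bar w_e\in[1/4,\delta^{-2}]$. Splitting both ranges dyadically gives at most $C\log^2(4/\delta)$ classes. Some class $F$, with $\Delta\le\delta_e\le2\Delta$ and $W\le\bar w_e\le2W$, therefore satisfies
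$$\frac{|F|}{\Delta^2}\ge\sum_{e\in F}\delta_e^{-2}\ge\frac{c\,\mathcal E}{\log^2(4/\delta)}.$$
By Lemma A.2, the hypotheses of Lemma B.1 hold with $\rho=32\Delta^2W$. For any $e\in F$, we also have $\rho\ge4\delta_e^2\bar w_e=4\delta_e/D_e\ge\delta$. This proves the first lower bound.

For the second, let $F$ consist of one pair with $\delta_e=\delta$, and let $\nu$ be concentrated at its time of closest approach. Apply Lemma B.1 with $W=\delta^{-2}$ and $\rho=1$. ∎

## Appendix C. Proof of Theorem 3.3

**Lemma C.1.** *For every shell and every $\varepsilon\in(0,1]$,*
$$\frac1{n^2}\sum_{i,j=1}^n\frac1{\omega_{ij}^2+\varepsilon\beta_{ij}^2+\varepsilon^2\alpha_{ij}^2}\ge\varepsilon^{-1/2}.$$

*Proof.* Choose $s\in[0,1)$ with $\varepsilon=(1-s)/(1+s)$. By Lemma A.1(b), the summand is $\mathcal K(B_i,B_j)$, where
$$\mathcal K(B,B')=\frac{(1+s)^2}{\det(I-sB^TB')}.$$
Let $\mathrm{Sym}^\ell B$ be the restriction of $B^{\otimes\ell}$ to symmetric tensors. The eigenvalues $\lambda_1,\lambda_2$ of $B^TB'$ have modulus at most one, and $\mathrm{Sym}^\ell(B^TB')$ has trace $\sum_{a+b=\ell}\lambda_1^a\lambda_2^b$. Hence
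$$\frac1{\det(I-sB^TB')}=\sum_{\ell\ge0}s^\ell\,\mathrm{tr}\,\mathrm{Sym}^\ell(B^TB')=\sum_{\ell\ge0}s^\ell\,\langle\mathrm{Sym}^\ell B,\mathrm{Sym}^\ell B'\rangle_F ,$$
with uniform convergence. Thus $\mathcal K$ is positive definite.

Now fix $B$ and let $B'$ be uniformly random. The relative quaternion is uniform on the unit sphere of $\mathbb R^4$, so $\bar{\mathcal K}=\mathbb E\,\mathcal K(B,B')$ does not depend on $B$. Given $\beta$, we have $(\alpha,\omega)=\sqrt{1-\beta^2}\,(\cos\varphi,\sin\varphi)$ with $\varphi$ uniform. Since $\varepsilon\le1$,
$$\omega^2+\varepsilon\beta^2+\varepsilon^2\alpha^2\le\varepsilon\cos^2\varphi+\sin^2\varphi .$$
The reciprocal of the right side has mean $\varepsilon^{-1/2}$, so $\bar{\mathcal K}\ge\varepsilon^{-1/2}$.

Finally, integrate $\mathcal K$ in both variables against the empirical measure of the shell minus the uniform measure. Positive definiteness gives $n^{-2}\sum_{i,j}\mathcal K(B_i,B_j)-\bar{\mathcal K}\ge0$. ∎

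*Proof of Theorem 3.3.* In Lemma C.1, each diagonal term equals $\varepsilon^{-2}$. The other terms sum to at most $\sum_{i\ne j}\omega_{ij}^{-2}=8\mathcal E$. Therefore
$$8\mathcal E\ge n^2\varepsilon^{-1/2}-n\varepsilon^{-2}.$$
Taking $\varepsilon=(4/n)^{2/3}$ gives $8\mathcal E\ge\frac34\,4^{-1/3}n^{7/3}$, and hence $\mathcal E\ge n^{7/3}/17$. ∎

## Appendix D. Proof of Theorem 3.4

Put $\sigma_{ij}=D_{ij}/2=\sqrt{1-\alpha_{ij}^2}$. For $\varepsilon\in(0,1]$, define
$$\Phi(\varepsilon)=\frac1{n^2}\sum_{i,j}\frac{\varepsilon}{\omega_{ij}^2+\varepsilon^2(1-\omega_{ij}^2)},\qquad \Psi(\varepsilon)=\frac1{n^2}\sum_{i,j}\frac1{\sigma_{ij}^2+\varepsilon^2(1-\sigma_{ij}^2)}.$$
The first quantity measures the density of conjunctions at scale $\varepsilon$, and the second measures formation flying. The next lemma shows that, as the scale shrinks, the first can fall only as much as the second rises.

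**Lemma D.1.** *The function $\Phi+\Psi$ is nonincreasing on $(0,1]$.*

*Proof.* Let $S_\ell$ be the Chebyshev polynomial of the second kind of degree $2\ell$. Taking the even part of the usual generating function gives
$$\sum_{\ell\ge0}s^\ell S_\ell(y)=\frac{1+s}{(1+s)^2-4sy^2},\qquad |s|<1,\ |y|\le1.\tag{3}$$
By the addition theorem for spherical harmonics in $\mathbb R^4$, there is a map $Y_\ell$ into a Euclidean space with $S_\ell(\langle q,q'\rangle)=\langle Y_\ell(q),Y_\ell(q')\rangle$ for all unit quaternions $q,q'$. Define
$$g_\ell=\frac1{n^2}\sum_{i,j}S_\ell(\alpha_{ij}),\qquad h_\ell=\frac1{n^2}\sum_{i,j}S_\ell(\omega_{ij}).$$
Right multiplication by $\mathbf k$ is an isometry. Hence the vectors $\frac1n\sum_iY_\ell(q_i)$ and $\frac1n\sum_iY_\ell(q_i\mathbf k)$ both have squared norm $g_\ell$. Their inner product is $h_\ell$, so $|h_\ell|\le g_\ell$.

Let $s=(1-\varepsilon)/(1+\varepsilon)$. Applying (3) at $s$ and at $-s$ gives
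$$\Phi(\varepsilon)+\Psi(\varepsilon)=(1+s)\sum_{\ell\ge0}s^\ell\big(g_\ell+(-1)^\ell h_\ell\big).$$
All coefficients are nonnegative, and $s$ decreases as $\varepsilon$ increases. ∎

*Proof of Theorem 3.4.* Set $\varepsilon_0=(80A)^{-2}$ and $\varepsilon=\sqrt{640A/n}$. If $\varepsilon>\varepsilon_0$, then $A\ge cn^{1/5}$. In that case $A^{-3/2}n^{5/2}\le Cn^{11/5}$, and Theorem 3.3 suffices. We may therefore assume that $\varepsilon\le\varepsilon_0$.

Since $\varepsilon_0^2(1-\omega^2)\le\varepsilon_0\beta^2+\varepsilon_0^2\alpha^2$, Lemma C.1 gives
$$\Phi(\varepsilon_0)\ge\varepsilon_0^{1/2}=\frac1{80A}.$$
The function $\phi(r)=r^{-2}-(r^2+\varepsilon_0^2)^{-1}$ decreases to zero. At most $8An^2r^3$ ordered pairs $i\ne j$ have $\sigma_{ij}\le r$. Integration by parts then yields
$$\frac1{n^2}\sum_{i\ne j}\phi(\sigma_{ij})\le\int_0^\infty24Ar^2\phi(r)\,dr=12\pi A\varepsilon_0\le\frac1{160A}.$$
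Including the diagonal terms, we get $\Psi(\varepsilon)-\Psi(\varepsilon_0)\le\frac1{160A}+\frac1{n\varepsilon^2}$. By Lemma D.1,
$$\Phi(\varepsilon)\ge\frac1{160A}-\frac1{n\varepsilon^2}.$$
On the other hand, the definition of $\Phi$ gives $\Phi(\varepsilon)\le\frac1{n\varepsilon}+\frac{8\varepsilon\mathcal E}{n^2}$. Combining the two bounds,
$$\frac{8\varepsilon\mathcal E}{n^2}\ge\frac1{160A}-\frac2{n\varepsilon^2}=\frac1{320A}.$$
Substituting the value of $\varepsilon$ proves the theorem. ∎

## Appendix E. Proof of Theorem 3.5

### E.1 A coloring that separates colliding orbits

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator, in which congruences modulo powers of two are well defined. Write a point of $\mathbb Z_{(2)}^3$ as $g=(p,z)$ with $p=(x,y)$, and put
$$[p,p']=xy'-x'y,\qquad \Omega(g,g')=z'-z+[p,p'].$$

**Lemma E.1.** *There are maps $\chi_0,\chi_1,\dots:\mathbb Z_{(2)}^3\to\{0,1\}$ with the following property for every integer $L\ge0$. If $\Omega(g,g')=0$ and $\chi_\ell(g)=\chi_\ell(g')$ for all $\ell<L$, then $p\equiv p'\pmod{2^L}$.*

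*Proof.* Let $Q(p)=x^2+xy+y^2$, which is odd unless $p\equiv0\pmod2$. Define $\chi_0(g)=z+Q(p)\bmod2$.

Given $g$, choose $p_0\in\{0,1\}^2$ with $p_0\equiv p\pmod2$, and choose $z_0\in\{0,1,2,3\}$ with $z_0\equiv z+[p_0,p]\pmod4$. Define
$$\Gamma(g)=\Big(\frac{p-p_0}2,\ \frac{z+[p_0,p]-z_0}4\Big),\qquad \chi_\ell=\chi_0\circ\Gamma^\ell .$$

We argue by induction on $L$, the case $L=0$ being trivial. Suppose that $\Omega(g,g')=0$ and $\chi_0(g)=\chi_0(g')$. Modulo two,
$$0\equiv Q(p)+Q(p')+[p,p']\equiv Q(p+p').$$
Thus $g$ and $g'$ have the same $p_0$. Next, consider the identity
$$\Omega(g,g')=\big(z'+[p_0,p']\big)-\big(z+[p_0,p]\big)+[p-p_0,\,p'-p_0].$$
Its last term is divisible by four, so $g$ and $g'$ also have the same $z_0$. The identity then reads $\Omega(g,g')=4\,\Omega(\Gamma g,\Gamma g')$. The induction hypothesis, applied to $\Gamma g$ and $\Gamma g'$, gives $(p-p_0)/2\equiv(p'-p_0)/2\pmod{2^{L-1}}$, as required. ∎

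### E.2 The constellation

Let $M=2^K$ with $K\ge2$, and let $\Pi$ be the number of primes in $(M,2M)$. Define
$$\mathcal V=\{m+y\mathbf i+x\mathbf j+z\mathbf k:\ m\in(M,2M)\text{ prime},\ x,y,z\in\{1,\dots,M\}\}.$$
By Chebyshev's estimates, $N=|\mathcal V|=\Pi M^3$ has order $M^4/K$. Choose the smallest $K\ge2$ with $N\ge2n$. Then
$$N\le Cn,\qquad K\le C\log n,\qquad M^4\le Cn\log n.\tag{4}$$

Every $v\in\mathcal V$ has $|v|\le\min(2m,\sqrt7M)$. For the unit quaternions $v/|v|$ and $v'/|v'|$, we therefore have $\alpha\ge1/4$, and
$$\omega=\frac{\Omega(v,v')}{|v||v'|},\qquad\text{where }\ \Omega(v,v')=mz'-m'z+xy'-x'y\in\mathbb Z .$$
Give $v$ the colors $\chi_\ell(v)=\chi_\ell(x/m,y/m,z/m)$. The form in Lemma E.1, evaluated at two such points, is $\Omega(v,v')/(mm')$. Hence, if $\Omega(v,v')=0$ and the first $L$ colors agree, then
$$xm'\equiv x'm\quad\text{and}\quad ym'\equiv y'm\pmod{2^L}.\tag{5}$$

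**Lemma E.2.** *For every integer $j$ and every $0\le L\le K$, at most $2NM^24^{-L}$ ordered pairs in $\mathcal V^2$ satisfy both $\Omega(v,v')=j$ and (5).*

*Proof.* Fix $m$ and $m'$. Both are odd, so (5) leaves $M^44^{-L}$ choices of $(x,y,x',y')$. Each choice determines $mz'-m'z$. This leaves at most one choice of $(z,z')$ if $m\ne m'$, and at most $M$ choices if $m=m'$. Since $\Pi\le M$, the total is at most $(\Pi^2+\Pi M)M^44^{-L}\le2NM^24^{-L}$. ∎

Apply the lemma with $j=0$ and $L=K$. At most $2N$ ordered pairs have $\Omega=0$ and the same first $K$ colors, and $N$ of them are diagonal. Deleting one element from each of the at most $N/2$ remaining unordered pairs leaves at least $N/2\ge n$ elements. Keep any $n$ of them.

To each retained $v$, assign the satellite with quaternion $(v/|v|)\,e^{u(v)\mathbf k}$, where
$$u(v)=\eta\sum_{\ell<K}\chi_\ell(v)\lambda^\ell,\qquad \eta=\frac1{100M^2},\qquad \lambda=\frac12\Big(1-\frac1K\Big).$$
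We have $0\le u(v)\le2\eta$. If the colors of $v$ and $v'$ first differ at the index $L<K$, then
$$|u(v)-u(v')|\ge\eta\lambda^L\Big(1-\frac\lambda{1-\lambda}\Big)\ge\frac{\eta\lambda^L}K\ge\frac{\eta\,2^{-L}}{3K}.\tag{6}$$

### E.3 The energy

Let $\tilde\omega$ denote the value of $\omega$ after the shifts, as given by Lemma A.1(c).

**Pairs with $\Omega=j\ne0$.** For these pairs,
$$|\tilde\omega|\ge\frac{|j|}{7M^2}\cos(2\eta)-2\eta\ge\frac{|j|}{20M^2}.$$
By Lemma E.2 with $L=0$, they contribute to $\mathcal E$ at most
$$\sum_{j\ne0}2NM^2\cdot\frac{CM^4}{j^2}\le CNM^6 .$$

**Pairs with $\Omega=0$.** After the deletion, the colors of such a pair first differ at some index $L<K$. By $\alpha\ge1/4$ and (6),
$$|\tilde\omega|=\alpha\,|\sin(u(v')-u(v))|\ge\frac{c\,2^{-L}}{KM^2}.$$
The pair satisfies (5) for this $L$. By Lemma E.2, these pairs contribute at most
$$\sum_{L<K}2NM^24^{-L}\cdot CK^2M^44^L\le CK^3NM^6 .$$

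In particular, no two satellites collide. By (4), we conclude that $\mathcal E\le CK^3NM^6\le Cn^{5/2}\log^{9/2}n$.

### E.4 The shell is spread

Before the shifts, Lemma A.1(a) shows that the largest distance between the satellites of $v\ne v'$ is $D=2|v\wedge v'|/(|v||v'|)$. The three integers
$$xm'-x'm,\qquad ym'-y'm,\qquad zm'-z'm\tag{7}$$
are, up to sign, coordinates of $v\wedge v'$. Each has absolute value at most $7M^2D/2$. They are not all zero: this is clear if $m=m'$, and otherwise $m$ does not divide $xm'$. Hence $D\ge2/(7M^2)$.

Each shift moves a satellite by at most $4\eta$, so the shifts change $D$ by at most $8\eta\le D/2$. If the largest distance after the shifts is at most $r$, then the integers (7) have absolute value at most $H=7M^2r$.

Fix $m$ and $m'$. If $m\ne m'$, such a pair exists only when $H\ge1$, and the integers (7) determine it. There are then at most $(3H)^3$ pairs. If $m=m'$, such a pair exists only when $H\ge M$, and its coordinates differ by at most $H/M$. There are then at most $M^3(3H/M)^3=(3H)^3$ pairs.

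Summing over $m$ and $m'$ gives at most $27\Pi^2H^3=27\cdot7^3N^2r^3$ ordered pairs. By (4), this is at most $A_0n^2r^3$ for an absolute constant $A_0$. This completes the proof of Theorem 3.5. ∎
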